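# Scheduling Splitting Intervals with a Sieve

Claude

*Autonomous unpublished manuscript*

## Abstract

A 2-split interval is a union of at most two segments of the real line. Given $n$ such intervals by their endpoints, we seek a largest pairwise disjoint subfamily. Shapira (2001) proved that the optimum can be approximated within $O(\min\{\log R,\log n\})$ in time $O(m+n\log n)$. Here $R$ is the largest segment length divided by the smallest, and $m$ is the number of intersecting pairs.

We give a short proof of this theorem from a single rule: keep an interval if it contains no marked point, and then mark the endpoints and midpoints of its segments. One forward pass and one backward pass give the ratio $12\log_2\min\{R,4n\}+6$ in time $O(n\log n)$.

The same rule works online when each interval is fully revealed on arrival. Against an oblivious adversary, and with $R$ known, it gives a randomized $O(\log R)$-competitive algorithm. This improves Shapira's $O(\log^2R)$ and matches the known lower bound up to a constant factor.

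## 1 Introduction

### 1.1 Problem Statement

A *segment* is a set $[a,b]\subset\mathbb R$ with $a<b$. A *2-split interval*, or simply an *interval*, is a union of one or two disjoint segments. The input is a sequence $\sigma$ of $n$ intervals, given by their endpoints. An *independent set* (IS) is a family of pairwise disjoint input intervals, and the goal is to find an IS of maximum size.

### 1.2 Motivation

A 2-split interval describes a job that uses a resource, pauses, and uses the resource again, as when a viewer interrupts a video [11].

For unsplit jobs, the job that ends first is always a safe choice. For split jobs there may be no safe choice, since a long segment can cover many disjoint short ones. Our proof postpones this conflict. It retains a short segment inside a long one provided that the length at least halves, which can happen only $\log R$ times in succession.

### 1.3 Related Work

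**IS in splitting interval graphs.** The theorem that we reprove is the main approximation theorem of Shapira's thesis [11, Theorem 3.4]. The proof there has four stages:

1. Group the intervals by the length of their second segment.
2. In each group, pass to an auxiliary "union graph" that ignores some conflicts.
3. Analyze a greedy algorithm on that graph.
4. Remove the ignored conflicts by coloring.

The last stage relies on a degeneracy lemma of Halldórsson, quoted without proof from a private communication.

Bar-Yehuda, Halldórsson, Naor, Shachnai and Shapira [4] later obtained the better ratio $2t$ for intervals with $t$ segments, even with weights. They solve a linear program, show by averaging that some closed neighborhood has small fractional value, and round. Chekuri and Inamdar [6] treat more general objects, also by LP rounding. These arguments imply the ratio in Shapira's theorem, but they need an LP solver and do not give its running time.

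The proof below uses no length classes, auxiliary graph, coloring or linear program. Its only outside tools are sorting and balanced search trees.

**Online scheduling.** Lipton and Tomkins [10] used "virtually" accepted intervals, which influence later decisions without occupying the resource. Building on their work, Shapira obtained the competitive ratio $O(\log^2R)$ for known $R$ and $O(\log^{2+\varepsilon}R)$ for unknown $R$ [11, Theorems 4.8 and 4.9].

Every randomized algorithm has ratio $\Omega(\log R)$, already for unsplit intervals ([1]; see [11, Section 1.3]). The gap between these bounds is an open problem of [11, Chapter 6]. Bachmann, Halldórsson and Shachnai [3] studied online selection of split intervals further. We know of no earlier $O(\log R)$ upper bound for two segments.

**Sources of the technique.** The ingredients of our proof have precedents.

- Chains of halving lengths occur in Shapira's algorithm HalfLengths. The replacement of endpoints by ranks also comes from the thesis.
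- In online call control, Awerbuch et al. [2] let candidate requests block selected places in the network. Leonardi et al. [9] follow a deterministic filter by a random selection.
- For unsplit intervals, Even and Smorodinsky [8] compare an online hitting set with logarithmically many families of disjoint intervals.
- A forward greedy pass followed by a backward one is a standard way to construct the quasi-kernels of Chvátal and Lovász [7]; see [5].

What we add is the observation that three marks per segment bound both the optimum and the number of conflicts. The conflicts of the two segments then add up, so only one logarithm is lost.

### 1.4 Main Results

- **Offline.** A deterministic algorithm has approximation ratio $12\log\min\{R,4n\}+6$ and runs in time $O(n\log n)$ (Theorem 3.1). This proves [11, Theorem 3.4] in full and removes the term $m$ from its running time.
- **Online.** Suppose that all endpoints of an interval are revealed on arrival, and that the adversary is oblivious (Theorem 4.1).
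  - For known $R$, we obtain a randomized $O(\log R)$-competitive algorithm.
  - For unknown $R$, we obtain the ratio $O(\log^{1+\varepsilon}R)$ for every fixed $\varepsilon>0$.

The online results imply [11, Theorems 4.8 and 4.9]. We do not revisit the results of the thesis on hardness, bi-criteria approximation, partial information or delays.

### 1.5 Organization of this Work

Section 2 fixes the notation. Section 3 contains the whole proof of the offline theorem. Section 4 derives the online results from the same lemma, and Section 5 discusses variants.

## 2 Preliminaries

We write $|s|$ for the length of a segment $s$, and $R$ for the maximum of $|s|/|s'|$ over all input segments $s,s'$. Logarithms are to base 2, and $O(\log R)$ means $O(1+\log R)$.

Let $OPT(\sigma)$ be the maximum size of an IS. An algorithm has *approximation ratio* $r$ if it always returns an IS of size at least $OPT(\sigma)/r$.

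An online algorithm must schedule or reject each interval irrevocably on arrival, and the scheduled intervals must form an IS. It is *$c$-competitive* if, for every sequence $\sigma$ fixed in advance, it schedules at least $OPT(\sigma)/c$ intervals in expectation.

## 3 The Offline Problem

### 3.1 The Sieve

The *marks* of an interval are the endpoints and midpoints of its segments. An interval has at most six marks and contains all of them.

> **Sieve($\sigma$):**
>
> Go through the intervals of $\sigma$ in order.
> Keep an interval if it contains no mark of an interval kept before it in this pass.
> Return the kept intervals, in the same order.

Kept intervals may intersect. To remove the intersections, we apply the procedure again in the opposite direction.

### 3.2 The Two-Pass Sieve Algorithm

> **Two-Pass Sieve (TPS):**
>
> 1. If $R>4n$, replace every endpoint by its rank among the distinct endpoints.
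> 2. Let $S=\mathrm{Sieve}(\sigma)$.
> 3. Return $T=\mathrm{Sieve}(S\text{ in reverse order})$.

**Theorem 3.1** *On $n$ 2-split intervals,* TPS *has approximation ratio $12\log\min\{R,4n\}+6$ and runs in time $O(n\log n)$.*

The proof rests on three properties of the first pass.

**Lemma 3.2** *Let $S=\mathrm{Sieve}(\sigma)$.*

*(i) $OPT(\sigma)\le 6|S|$.*

*(ii) If a segment $s$ of a member of $S$ meets a segment $s'$ of an earlier member, then $s$ lies inside one half of $s'$.*

*(iii) Each member of $S$ meets at most $2\lfloor\log R\rfloor$ earlier members.*

**Proof:** (i) Every input interval, whether kept or not, contains a mark of a member of $S$. There are at most $6|S|$ such marks, and disjoint intervals cannot share one.

(ii) The segment $s$ is connected and meets $s'$, but it avoids both endpoints and the midpoint of $s'$.

(iii) Let $s$ be one of the at most two segments of the given member. Let $s_1,\dots,s_k$ be the segments of earlier members that meet $s$, listed in the order of $S$. By (ii) they all contain $s$. Hence they meet one another, and in particular they belong to distinct intervals. By (ii) again, each term of $s_1,\dots,s_k,s$ is at most half as long as the preceding one. Thus $2^k\le R$. ∎

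**Proof of Theorem 3.1:** Passing to ranks preserves the order of the endpoints, and hence all intersections. It makes every length an integer between $1$ and $4n-1$. So it suffices to prove the ratio $12\log R+6$ for Steps 2 and 3.

Suppose that $I$ precedes $J$ in $S$ and that they meet. By (ii), $I$ contains a whole segment of $J$, and so a mark of $J$. The second pass visits $J$ before $I$, so it cannot keep both. Therefore $T$ is an IS.

Every member of $S\setminus T$ contains a mark of some $J\in T$ that comes later in $S$, and so it meets $J$. By (iii), each $J$ accounts for at most $2\log R$ such members. Together with (i), this gives

$$OPT(\sigma)\;\le\;6|S|\;\le\;6\,(2\log R+1)\,|T|.$$

For the running time, Step 1 needs one sort. In each pass, store the marks of the kept intervals in a balanced search tree. A segment $[a,b]$ contains a mark exactly when the least mark that is at least $a$ exists and is at most $b$. Each interval thus costs at most two searches and six insertions per pass, for a total time of $O(n\log n)$. ∎

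## 4 Online Scheduling of Splitting Intervals

We use the complete information model of [11], in which all endpoints of an interval are revealed when it arrives. The order of arrival is arbitrary.

The first pass of TPS is already online. We replace the second pass by a coloring and a random choice of color. Let $(p_j)_{j\ge1}$ be a probability distribution on the positive integers.

> **Sieve-and-Color (SC):**
>
> Before the first arrival, draw $j^*$ with $\Pr[j^*=j]=p_j$.
> Run Sieve on the arriving intervals.
> Color each kept interval with the least positive integer not used on an earlier kept interval that meets it.
> Schedule the kept intervals of color $j^*$ as they arrive, and reject all other intervals.

A kept interval places its marks and receives a color whether or not it is scheduled.

**Theorem 4.1** *For 2-split intervals in the complete information model, the following hold against an oblivious adversary.*

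*(a) If $R$ is known, let $p$ be uniform on $\{1,\dots,2\lfloor\log R\rfloor+1\}$. Then* SC *is $(12\log R+6)$-competitive.*

*(b) If $R$ is unknown, fix $\varepsilon>0$ and let $p_j=j^{-1-\varepsilon}/Z$, where $Z=\sum_{i\ge1}i^{-1-\varepsilon}$. Then* SC *is $6Z(2\log R+1)^{1+\varepsilon}$-competitive.*

**Proof:** Each color class is an IS, so the schedule is feasible. The sequence $S$ of kept intervals and its coloring do not depend on $j^*$. By Lemma 3.2(iii), no color exceeds $K=2\lfloor\log R\rfloor+1$. In both cases, therefore, each member of $S$ is scheduled with probability at least $p_K$. By Lemma 3.2(i), the expected number of scheduled intervals is at least

$$p_K\,|S|\;\ge\;\frac{p_K}{6}\,OPT(\sigma).$$

Substituting $p_K=1/K$ gives (a), and $p_K=K^{-1-\varepsilon}/Z$ gives (b). ∎

The distribution in (b) is the one used in [10, 11]. Part (a) and the $\Omega(\log R)$ lower bound quoted in Section 1.3 show that the optimal randomized competitive ratio for known $R$ is $\Theta(\log R)$.

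## 5 Summary and Open Problems

Both theorems follow from two facts about the sieve. Its marks hit every input interval, and the segments that it keeps through any one point shrink geometrically.

**Other conventions for segments.** The thesis pads unsplit intervals with segments of length zero, which we simply omit. Single points can also be allowed as genuine segments, with $R$ computed from the positive lengths. In the proof of Lemma 3.2(iii), the segments $s_1,\dots,s_k$ still have positive length, because a kept point is itself a mark. Hence $k\le\lfloor\log R\rfloor+1$, and the asymptotic bounds are unchanged.

If segments may have open ends, Lemma 3.2 and Theorem 4.1 hold as written, since a segment still contains its midpoint. Offline, first move each open end inward by a quarter of the least distance between distinct endpoints, and close it. This preserves all intersections and at most doubles $R$.

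**General $t$.** For intervals with at most $t$ segments, the proof of Lemma 3.2 gives $3t|S|$ in (i) and $t\lfloor\log R\rfloor$ in (iii). With $2tn$ in place of $4n$ in Step 1, the offline ratio becomes $3t(t\log\min\{R,2tn\}+1)$. The online ratio for known $R$ becomes $3t(t\log R+1)$.

**Open problems.** The sieve does not attain the constant ratio of [4], and it ignores weights. Can a comparably simple rule give a constant ratio, or handle weights, in time $O(n\log n)$?
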